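\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
{\Large\bf A Derivative-Free Algorithm with Convergent Iterates and Optimal Stationarity Rate for Nonsmooth Optimization Problems}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
We present a derivative-free method whose whole sequence of iterates converges for every locally Lipschitz function that attains its minimum. The limit is a global minimizer, and hence a Clarke stationary point. No discrete-gradient consistency, semismoothness, or Kurdyka--\L ojasiewicz assumption is made. In dimension $n\ge3$, the Goldstein stationarity residual after $N$ function evaluations is almost surely $o(N^{-1/(n-1)})$. We prove that this is exactly the best rate compatible with convergence of the iterates. Given any randomized method and any prescribed faster rate, there is a continuously differentiable Lipschitz function on which the method almost surely diverges or misses that rate, even if it has access to gradients. For $C^p$ functions and $n\ge2p+1$, the optimal rate is $o(N^{-p/(n-1)})$.

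\vspace{0.2cm}\noindent{\em AMS Subject Classification: 90C56, 90C60, 65K05.}

\section{Introduction}

Many models in engineering and data analysis lead to objective functions that are nonconvex, nonsmooth, and available only through their values. Two things are naturally expected of an iterative method for such a model. Its iterates should become nearly stationary at a known speed, and they should settle at one point. The second property matters whenever the variables are themselves the quantities of interest.

In \textbf{Derivative-Free Nonsmooth Optimization} (DFNO), convergence theorems usually concern subsequences only \cite{AD,BKS}. A recent example is the main theorem of Kimiaei, Babaie--Kafaki, and Aminifard \cite[Theorem~4]{KBA}. Their method \texttt{DG-Clarke} computes approximate Goldstein stationary points with vanishing tolerances. They show that its accumulation points are Clarke stationary, provided that the objective is locally Lipschitz, the initial level set is bounded, and the discrete gradients are asymptotically consistent with the Goldstein subdifferential. Termination of the inner loops needs further semismoothness and angle conditions. The theorem gives no rate, and it leaves open whether the iterates converge.

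Earlier work on these two issues falls into two groups:
\begin{itemize}
\item[$-$] The first group gives rates. Randomized methods find Goldstein stationary points of Lipschitz functions at polynomial cost, from gradients \cite{Zhang,DDLPY} or from function values \cite{LZJ,KS}. The anytime method of Padmanabhan, Song, and Zhang \cite{PSZ} has residual $\widetilde O(N^{-1/4})$ after $N$ first-order queries. Deterministic methods need exponentially many queries in the dimension \cite{Kor,DY}. The rate guarantees do not assert that the successive outputs converge.

\item[$-$] The second group gives convergence of the iterates under additional structure, such as a \textbf{Kurdyka--\L ojasiewicz} (KL) inequality \cite{AMA,ABS}, or quadratic growth with an active manifold \cite{DJ}. Without such structure, gradient descent \cite{AMA}, pattern search \cite{Audet}, and the subgradient method \cite{DD} can fail to converge. Each of these counterexamples is designed for a particular kind of method.
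\end{itemize}
We determine the best stationarity rate that any method can have if its iterates are to converge on all locally Lipschitz problems. We are not aware of an earlier lower bound for this question.

\subsection{Our Contribution}

We retain the setting of \cite{KBA}, namely a sequence of approximate Goldstein stationary points computed from function values, but we generate the sequence by a different algorithm. The results are the following.

\begin{itemize}
\item For every locally Lipschitz function that attains its minimum, the whole sequence converges to a global minimizer. No problem constant has to be known. For $n\ge3$, the residual after $N$ evaluations is almost surely $o(N^{-1/(n-1)})$ (Theorem~\ref{thm:main}).

\item No method with convergent iterates has a better rate. The lower bound covers randomized methods that use derivatives, and it holds on one fixed function. It also shows that the little-$o$ cannot be replaced by any prescribed vanishing factor (Theorem~\ref{thm:lower}).

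\item For $C^p$ functions and $n\ge2p+1$, both statements hold with exponent $p/(n-1)$. In particular, every method with a dimension-independent polynomial rate has divergent iterates on some $C^p$ function (Corollary~\ref{cor}).
\end{itemize}

Several ingredients have earlier sources. Convergence without a rate follows from the classical leftmost-path argument of computability theory \cite{Soare}, which we use in Lemma~\ref{lem:anchor}. Searching on hypersurfaces to confine a descent process is due to Vavasis \cite{Vav} and was developed in \cite{BM,HZ}. Bounding displacement by decrease is the idea behind Ekeland's principle \cite{Eke}. Our auxiliary descent procedure combines the cutting-plane search for directions of Davis et al.\ \cite{DDLPY} with face averages of Gupal's type; see \cite{Kiw}. The lower bound uses hidden paths, as in \cite{Ald,Vav,CDHS}. Matching asymptotic bounds of little-$o$ type for stochastic convex problems appear in \cite{HJ}. What we add is the exact rate at which convergence and stationarity can be achieved together.

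\subsection{Organization of the Study}

Section~\ref{sec:pre} fixes the assumptions and the stationarity measure. Section~\ref{sec:descent} develops the descent procedure, and Section~\ref{sec:start} constructs its starting points. Section~\ref{sec:main} states the complete algorithm and the convergence theorem. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:end} contains closing remarks.

\section{Preliminaries}\label{sec:pre}

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, $e_1,\dots,e_n$ are the coordinate vectors, and $m:=n-1$.

\subsection{Problem Formulation}

We minimize $f:\R^n\to\R$, $n\ge3$, using exact function values. Cost is measured by the number of evaluations.

\paragraph{Standing assumptions.} An integer $p\ge1$ describes the regularity of $f$.
\begin{itemize}
\item[(H1)] If $p=1$, then $f$ is locally Lipschitz. If $p\ge2$, then $f$ is of class $C^p$.
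\item[(H2)] The set $X^*$ of global minimizers is nonempty. We write $f_*:=\min f$.
\end{itemize}
The nonsmooth case $p=1$ is our main concern. In that case, (H1) and (H2) follow from assumptions (A1) and (A3) of \cite{KBA}, which are local Lipschitz continuity and boundedness of the initial level set.

\subsection{Goldstein Subdifferential and Stationarity Residual}

Let $\partial f$ be the Clarke subdifferential \cite{Clarke}. For $r>0$, the Goldstein subdifferential is the compact convex set
\[
\partial_rf(x):=\conv\bigcup_{y\in B(x,r)}\partial f(y).
\]
Our residual is the \textbf{Goldstein modulus} of Kong and Lewis \cite{KL},
\[
\Gamma(x):=\inf\{r>0\mid \dist(0,\partial_rf(x))\le r\}.
\]
It vanishes exactly at Clarke stationary points. Since $\partial_rf(x)$ grows with $r$,
\begin{equation}\label{eq:gamma}
\Gamma(x)>\delta\ \Longrightarrow\ \dist(0,\partial_\delta f(x))>\delta\ \Longrightarrow\ \Gamma(x)\ge\delta .
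\end{equation}
For $f\in C^1$ we have $\Gamma(x)\le\|\nabla f(x)\|$. If $\nabla f$ is $H$-Lipschitz on $B(x,1)$ and $\Gamma(x)<1$, then also
\begin{equation}\label{eq:grad}
\|\nabla f(x)\|\le(1+H)\Gamma(x).
\end{equation}

\subsection{Matrix Update}

We use the standard shallow-cut ellipsoid update \cite{GLS}. For $c\in\R^n$, an invertible matrix $A$, and $h\ne0$, let $e:=h/\|h\|$ and
\begin{equation}\label{eq:update}
c^+:=c-\frac{Ae}{2n+2},\qquad A^+:=A\bigl(bI+(a-b)ee^\top\bigr),
\end{equation}
where $a:=\frac{2n+1}{2n+2}$ and $b:=\bigl(\frac{4n^2-1}{4n^2-4}\bigr)^{1/2}$.

\begin{lem}[Shallow cut]\label{lem:cut}
The ellipsoid $c^++A^+B(0,1)$ contains every point $c+Av$ with $\|v\|\le1$ and $h^\top v\le\|h\|/(2n)$. Moreover,
$|\det A^+|\le\exp\bigl(-\frac1{8(n+1)}\bigr)|\det A|$.
\end{lem}

\begin{proof}
With $s:=e^\top v$, the squared norm of $(A^+)^{-1}(c+Av-c^+)$ is at most
\[
a^{-2}\Bigl(s+\frac1{2n+2}\Bigr)^2+b^{-2}(1-s^2).
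\]
This function of $s$ is convex and equals $1$ at $s=-1$ and at $s=1/(2n)$, which proves the inclusion. The determinant ratio is
$ab^{n-1}\le\exp\bigl(-\frac1{2(n+1)}+\frac3{8(n+1)}\bigr)$.
\end{proof}

\section{Descent Procedure via Averaged Discrete Gradients}\label{sec:descent}

This section provides an auxiliary procedure that either decreases $f$ or reports approximate stationarity. We need its cost to be polylogarithmic in the tolerance, and we do not optimize its dependence on $n$.

Fix a point $x$, a tolerance $\delta\in(0,1]$, a Lipschitz estimate $L\ge1$, and an error probability $\gamma\in(0,1)$. Set
\[
T:=\frac\delta4,\quad \sigma:=\frac{\delta^2}{16},\quad
\ell:=\Bigl\lceil\log_2\Bigl(1+\frac{16L}\delta\Bigr)\Bigr\rceil,\quad
\rho:=\frac{T}{2n^2(2^\ell-1)},\quad \zeta:=\frac1{20n^3\ell}.
\]
For a trial direction $c$ and a matrix $A$, define on $\R\times\R^n$
\[
G(t,w):=f(x+tc+Aw)-f(x)+\frac{\delta t}2,\qquad
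\chi:=\min\{1,\max\{0,G/\sigma\}\}.
\]

\paragraph{Sampling regions.}
We define boxes $W_0,\dots,W_{2n\ell}\subset\R^n$ centered at the origin. The box $W_0$ is a cube of side $\rho$. For $i<n\ell$, the box $W_{i+1}$ is obtained by doubling one side of $W_i$, with the coordinates taken in cyclic order. The remaining boxes are $W_{2n\ell-i}:=W_i$.

Put $t_0:=0$. If step $i$ changes the $k$th side from $r$ to $2r$, or from $2r$ to $r$, put $t_{i+1}:=t_i+nr$. Then
\begin{equation}\label{eq:boxes}
t_{2n\ell}=2n^2\rho(2^\ell-1)=T,\qquad
\|w\|_\infty\le2^{\ell-1}\rho\le\frac T{2n^2}\quad(w\in W_i).
\end{equation}
The larger of the two boxes $\{t_i\}\times W_i$ and $\{t_{i+1}\}\times W_{i+1}$ consists of two translates of the smaller one. The convex hull of the smaller box and one of these halves is called a \textbf{prism}. There are $4n\ell$ prisms. Each has the form $\{z+\sum_{l=0}^ns_ld_l\mid s\in[0,1]^{n+1}\}$, where
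\begin{equation}\label{eq:edges}
d_0=nr\,(1,\bar v),\quad \bar v=\pm\frac{e_k}{2n},\qquad
d_l=r_l\,(0,e_l),\quad r_l\in\{r,2r\}\quad(1\le l\le n).
\end{equation}

\paragraph{Averaged discrete gradients.}
For a prism and $0\le l\le n$, let $g_l$ be the mean of $\chi$ on the face $s_l=1$ minus its mean on the face $s_l=0$. Since $\chi$ is locally Lipschitz, $g_l$ is the mean of $\nabla\chi^\top d_l$ over the prism. Its estimate $\hat g_l$ is the average of
\[
\bigl\lceil2\zeta^{-2}\ln(256n^4\ell^2/\gamma)\bigr\rceil
\]
independent differences $\chi(z'+d_l)-\chi(z')$, with $z'$ uniform on the face $s_l=0$.

\begin{algorithm}[H]
\caption{Descent by Discrete-Gradient Cuts: \texttt{DG-Cut}$(x,\delta,L,\gamma)$}\label{alg:cut}
\begin{algorithmic}[1]
\State Set $c:=0$ and $A:=2I$.
\For{$16n^2\ell$ rounds}
\If{one of the $2n$ points $q=c\pm Ae_k/(2n)$ has $\|q\|>2$}
\State Set $h:=A^\top q$.
\ElsIf{$f(x+Tc)\le f(x)-\sigma$}
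\State \Return $x+Tc$.
\Else
\State Compute $\hat g_0,\dots,\hat g_n$ for every prism.
\State Select a prism with largest $\hat g_0$ and set $h:=(\hat g_l/r_l)_{l=1}^n$.
\EndIf
\State If $h\ne0$, update $(c,A)$ by \eqref{eq:update}.
\EndFor
\State \Return \texttt{stop}.
\end{algorithmic}
\end{algorithm}

\begin{prop}[Descent or stationarity]\label{prop:cut}
Algorithm~\ref{alg:cut} has the following properties.
\begin{enumerate}
\item[(i)] It uses $O(n^{10}\ell^4\log(n\ell/\gamma))$ evaluations.
\item[(ii)] Any returned point $y$ satisfies $\|y-x\|\le\delta$ and $f(y)\le f(x)-\delta^2/16$.
\item[(iii)] If $f$ is $L$-Lipschitz on $B(x,2\delta)$ and $\Gamma(x)>\delta$, then it returns \texttt{stop} with probability at most $\gamma$.
\end{enumerate}
\end{prop}

\begin{proof}
At most $128n^4\ell^2$ estimates are computed, which gives (i). Whenever the test in line~3 is negative,
\begin{equation}\label{eq:bounded}
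\|c\|\le2,\qquad \|Ae_k\|\le4n\quad(1\le k\le n),\qquad
\|Aw\|\le4n^2\|w\|_\infty .
\end{equation}
Together with the test in line~5, this gives (ii).

For (iii), Hoeffding's inequality and a union bound show that, with probability at least $1-\gamma$, all estimates have error at most $\zeta$. Suppose that this event occurs and that \texttt{stop} is returned. Let $\xi^*$ be the minimal-norm element of $\partial_\delta f(x)$. Then $\|\xi^*\|>\delta$ by \eqref{eq:gamma}. The ball $U:=B(-\xi^*/\|\xi^*\|,\delta/(2L))$ lies in $B(0,3/2)$, and
\begin{equation}\label{eq:U}
\xi^\top u\le-\delta/2\qquad(\xi\in\partial_\delta f(x),\ u\in U).
\end{equation}

We show by induction that $U\subset c+AB(0,1)$ and that $h\ne0$ in every round. Let $u=c+Av\in U$ with $\|v\|\le1$. By Lemma~\ref{lem:cut}, it suffices to prove
\begin{equation}\label{eq:valid}
h^\top v<\|h\|/(2n).
\end{equation}
If $h=A^\top q$, then $h^\top v=q^\top(u-c)<q^\top(q-c)=\pm h_k/(2n)$, as required.

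Otherwise $h$ comes from line~9. By \eqref{eq:boxes} and \eqref{eq:bounded}, we have $\|tc+Aw\|\le4T=\delta$ on every prism. Lebourg's mean value theorem \cite[Theorem~2.3.7]{Clarke} and \eqref{eq:U} show that $G$, and hence $\chi$, is nonincreasing in the direction $(1,v)$ within each prism.

We have $G(0,0)=0$, and $G(T,0)>\sigma$ because the test in line~5 failed. For $w\in W_0$ and $t\in\{0,T\}$,
\[
|G(t,w)-G(t,0)|\le2n^2L\rho=\frac{LT}{2^\ell-1}\le\frac\sigma4 .
\]
Thus the means $\mu_i$ of $\chi$ on $\{t_i\}\times W_i$ satisfy $\mu_0\le1/4$ and $\mu_{2n\ell}\ge3/4$. Some increment $\mu_{i+1}-\mu_i$ is therefore at least $1/(4n\ell)=5n^2\zeta$. This increment is the average of $g_0$ over the two prisms of step $i$. Hence the selected prism has $g_0\ge5n^2\zeta-2\zeta\ge3n^2\zeta$.

For this prism, \eqref{eq:edges} gives
$nr(1,v)=d_0+\sum_{l\ge1}(nr/r_l)(v_l-\bar v_l)d_l$. Averaging the derivative of $\chi$ along this vector, we obtain
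\[
g_0+nr\sum_{l=1}^n\frac{g_l}{r_l}(v_l-\bar v_l)\le0 .
\]
Since $r_l\ge r$ and $\|v-\bar v\|_1\le2\sqrt n$, it follows that
\[
nr\,h^\top(v-\bar v)\le-3n^2\zeta+2n^{3/2}\zeta<0.
\]
As $\|\bar v\|=1/(2n)$, this proves \eqref{eq:valid}.

The final ellipsoid thus contains $U$ after $16n^2\ell$ updates. Comparing volumes gives $(\delta/(2L))^n\le2^n\exp(-n\ell)$, which contradicts $2^\ell>16L/\delta$.
\end{proof}

\section{Computation of Starting Points}\label{sec:start}

Descent with tolerance $\delta$ from a point $y$ can travel a distance of order $(f(y)-f_*)/\delta$. For $p=1$, making this distance small by a full grid search would cost about $\delta^{-n}$ evaluations. We instead combine a coarse search in $\R^n$ with fine searches in dimension $n-1$.

\subsection{Coarse Anchors}

Enumerate the closed unit cubes with integer vertices, and call them the cubes of depth $0$. Each cube of depth $j$ splits into $2^n$ closed cubes of depth $j+1$, which we list in a fixed order. Cubes of equal depth are ordered first by their parents and then by this list. Every cube has finitely many predecessors.

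At stage $\nu\ge1$, let $k:=\lceil\nu/2\rceil$. Evaluate $f$ at the centers of all cubes of depth $k$ within the first $\nu$ unit cubes. Select the first cube whose center value exceeds the least of these values by at most $\nu2^{-k}$. Its center $a_\nu$ is the \textbf{anchor}. Its ancestor of depth $j\le k$ is denoted by $Q_{\nu,j}$.

\begin{lem}[Stabilization of the anchors]\label{lem:anchor}
Assume (H1) and (H2). Let $Q_j$ be the first cube of depth $j$ that meets $X^*$. These cubes are nested and shrink to a point $x^*\in X^*$. For each fixed $j$ and all large $\nu$,
\[
Q_{\nu,j}=Q_j\qquad\text{and}\qquad f(a_\nu)-f_*\le2\nu2^{-\nu/2}.
\]
In particular, $a_\nu\to x^*$.
\end{lem}

\begin{proof}
Some child of $Q_j$ meets $X^*$, and no child of an earlier cube does. Hence $Q_{j+1}\subset Q_j$. The common point belongs to $X^*$ because this set is closed.

For large $\nu$, the cube $Q_0$ is among those searched. Since $f$ is Lipschitz on $Q_0$, the center of $Q_k$ has value at most $f_*+\nu2^{-k}$ for large $\nu$. It follows that $f(a_\nu)\le f_*+2\nu2^{-k}$ and that the selected cube does not come after $Q_k$. So $Q_{\nu,j}$ does not come after $Q_j$. The predecessors of $Q_j$ form a compact set disjoint from $X^*$, and $f(a_\nu)\to f_*$. Thus $a_\nu$ eventually lies outside this set, which forces $Q_{\nu,j}=Q_j$.
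\end{proof}

\subsection{Boundary Search}

The next lemma will be applied to the facets of $Q_{\nu,j}$. Its little-$o$ error is what allows us to match the lower bound exactly.

\begin{lem}[Minimization on a facet]\label{lem:facet}
There is a deterministic procedure which, given $h\in\{2^{-1},2^{-2},\dots\}$, evaluates a function $\phi$ at no more than $C(m,p)h^{-m}$ points of $[0,1]^m$ and returns a point $z_h\in[0,1]^m$. If $\phi$ is the restriction of a function satisfying (H1), then
\[
\phi(z_h)-\min_{[0,1]^m}\phi=o(h^p)\qquad(h\to0).
\]
\end{lem}

\begin{proof}
Divide $[0,1]^m$ into $K:=h^{-m}$ cells of side $h$.

\emph{The case $p=1$.} Evaluate $\phi$ at the cell centers and rank the cells by increasing value. Divide the cell of rank $i$ into $q_i^m$ equal subcells, where $q_i:=\lceil(K/i)^{1/(2m)}\rceil$, and evaluate $\phi$ at their centers. Return the best point found. The number of evaluations is at most
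\[
K+2^m\sum_{i=1}^K(K/i)^{1/2}\le(1+2^{m+1})K .
\]
Let $L$ be a Lipschitz constant of $\phi$, and let $Z$ be its set of minimizers.

Suppose that $Z$ has measure zero, and let $i$ be the rank of a cell meeting $Z$. The first $i$ cells lie in $\{\phi\le\min\phi+L\sqrt m\,h\}$, whose measure tends to zero. Hence $i/K\to0$ and $q_i\to\infty$. The error is at most $L\sqrt m\,h/q_i=o(h)$.

Suppose that $Z$ has positive measure. Let $z$ be a Lebesgue density point of $Z$, and let $c_h$ be the center of a cell containing $z$. For fixed $\eta\in(0,1)$, the ball $B(c_h,\eta h)$ occupies a fixed fraction of $B(z,(\sqrt m+1)h)$. It must therefore meet $Z$ for all small $h$. Thus $\dist(c_h,Z)=o(h)$, and the error is again $o(h)$.

\emph{The case $p\ge2$.} On each cell, interpolate $\phi$ on an equispaced grid of $(p+1)^m$ nodes by a polynomial of degree at most $p$ in each variable. The interpolation operator has sup-norm bounded independently of $h$, and it reproduces Taylor polynomials of degree $p$. By uniform continuity of the $p$th derivatives, the interpolation error is $o(h^p)$, uniformly over the cells. Minimize each interpolant on its cell, and return a minimizer of the one with the least minimum. Its error is at most twice the interpolation error.
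\end{proof}

\section{Computation of a Clarke Stationary Point}\label{sec:main}

At each stage, the complete method attempts a descent near each of several cubes around the anchor. Smaller cubes are paired with smaller tolerances, and the smallest successful cube supplies the iterate. The number of calls in one attempt is limited to
\[
K_\nu:=1+\bigl\lceil32\nu^32^{(2p-1/2)\nu}\bigr\rceil .
\]

\begin{algorithm}[H]
\caption{Discrete-Gradient Method with Convergent Iterates: \texttt{DG-Limit}}\label{alg:main}
\begin{algorithmic}[1]
\For{$\nu=1,2,\dots$}
\State Compute $a_\nu$ and the cubes $Q_{\nu,j}$. Set $x_\nu:=a_\nu$.
\For{$j=0,\dots,\lfloor\log_2\nu\rfloor$}
\State Apply Lemma~\ref{lem:facet} with $h=2^{j-\nu}$ to each rescaled facet of $Q_{\nu,j}$.
\State Let $y$ have the least value among $a_\nu$ and the $2n$ returned points.
\For{at most $K_\nu$ calls, while $\dist(y,Q_{\nu,j})\le2^{-j}$}
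\State Call \texttt{DG-Cut}$\bigl(y,\,2^{-p\nu-j},\,\nu,\,2^{-\nu}/(\nu K_\nu)\bigr)$.
\State If it returns a point, replace $y$ by that point.
\State Otherwise, \emph{accept} level $j$, set $x_\nu:=y$, and leave this loop.
\EndFor
\EndFor
\State Output $x_\nu$.
\EndFor
\end{algorithmic}
\end{algorithm}

We write $x(N)$ for the last iterate output within $N$ evaluations, and put $x(N):=0$ before the first output.

\begin{thm}[Convergence of the whole sequence with a rate]\label{thm:main}
Assume (H1) and (H2), and let $n\ge2p+1$. Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] For every outcome of the random draws, $x_\nu$ converges to the global minimizer $x^*$ of Lemma~\ref{lem:anchor}. In particular, $0\in\partial f(x^*)$.
\item[(ii)] The first $\nu$ stages use at most $C(n,p)\,2^{(n-1)\nu}$ evaluations.
\item[(iii)] Almost surely,
\[
\Gamma(x(N))=o\bigl(N^{-p/(n-1)}\bigr).
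\]
If $p\ge2$, the same estimate holds for $\|\nabla f(x(N))\|$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{(i)} Fix $j$. We show that level $j$ is accepted at all large stages, whatever the random draws. Put $\delta:=2^{-p\nu-j}$, and let $y_0$ be the point chosen in line~5. By Lemma~\ref{lem:anchor}, for large $\nu$ we have $y_0\in Q_{\nu,j}=Q_j$ and $f(y_0)-f_*\le2\nu2^{-\nu/2}$. By Proposition~\ref{prop:cut}(ii) and $2^j\le\nu$, the number of descent steps is at most
\[
16\,\delta^{-2}\bigl(f(y_0)-f_*\bigr)\le32\nu^32^{(2p-1/2)\nu}<K_\nu .
\]
So the attempt cannot fail by reaching the call limit. To check the distance condition, we distinguish two cases.

Suppose that the boundary of $Q_j$ meets $X^*$. Its facets do not depend on $\nu$, so Lemma~\ref{lem:facet} gives $f(y_0)-f_*=o(2^{-p\nu})$. The total length of the descent steps is then at most
\[
16\,\delta^{-1}\bigl(f(y_0)-f_*\bigr)=o(1).
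\]
This is smaller than $2^{-j}$ for large $\nu$.

Suppose that the boundary of $Q_j$ misses $X^*$. By compactness, there is $\beta>0$ such that $f>f_*+\beta$ at all points within distance $\beta$ of that boundary. For large $\nu$, all points of the descent have value at most $f_*+\beta$, and all steps are shorter than $\beta$. No step can cross the boundary, so the descent stays in $Q_j$.

In both cases level $j$ is accepted. Hence the largest accepted level $j_\nu$ exists for large $\nu$ and tends to infinity. Since $a_\nu\in Q_{\nu,j_\nu}$,
\[
\|x_\nu-a_\nu\|\le(1+\sqrt n)\,2^{-j_\nu}\to0 .
\]
Lemma~\ref{lem:anchor} now gives $x_\nu\to x^*$.

\medskip\noindent
\textbf{(ii)} At stage $\nu$, the anchor costs $O(\nu2^{n\nu/2})$ evaluations. The boundary searches cost $O(\sum_j2^{m(\nu-j)})=O(2^{m\nu})$. There are at most $\nu K_\nu$ calls of \texttt{DG-Cut}, each costing $O(\nu^5)$ by Proposition~\ref{prop:cut}(i). Because $n/2<m$ and $2p-1/2<m$, the stage costs $O(2^{m\nu})$ in total. All constants depend only on $n$ and $p$. Summation over the stages proves (ii).

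\medskip\noindent
\textbf{(iii)} Beyond a deterministic stage, every call is made at a point within distance $1$ of $Q_0$, and $f$ is $\nu$-Lipschitz on $Q_0+B(0,3)$. Apply Proposition~\ref{prop:cut}(iii) to each call, conditionally on the past. The probability that some call of stage $\nu$ returns \texttt{stop} while $\Gamma$ exceeds its tolerance is at most $2^{-\nu}$. By the Borel--Cantelli lemma, almost surely
\[
\Gamma(x_\nu)\le2^{-p\nu-j_\nu}\qquad\text{for all large }\nu .
\]
If $x_\nu$ is the last iterate output within $N$ evaluations, then $N<C(n,p)2^{m(\nu+1)}$ by (ii). Thus $2^{-p\nu}=O(N^{-p/m})$, and the estimate follows from $j_\nu\to\infty$. For $p\ge2$, the gradient is Lipschitz on bounded sets, so \eqref{eq:grad} applies.
\end{proof}

\begin{rem}[Scope of the result]
Theorem~\ref{thm:main} concerns \texttt{DG-Limit} and makes no claim about the iterates of \texttt{DG-Clarke}. The values $f(x_\nu)$ need not be monotone, and the onset of the rate depends on $f$. For $p=1$ and $n\le2$, adding dummy variables preserves (H1), (H2), and $\Gamma$. This gives convergence with rate $o(N^{-1/2})$, which we do not claim to be optimal.
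\end{rem}

\section{Optimality of the Rate}\label{sec:lower}

In this section, a \textbf{method} is any procedure that queries points adaptively and receives the value of $f$ and all its derivatives up to order $p$ at each of them. After $N$ queries it outputs a point $x(N)$. Its queries and outputs are measurable functions of a random seed and the replies received so far. Memory and computation are unrestricted.

The hard function consists of nested narrow trenches, parallel to the first coordinate axis. The floors of successive trenches slope in opposite directions. A method that has not located the next trench can find nearly stationary points only at the lower end of the current one. Exact replies could reveal the next trench through arbitrarily small slopes, so we first show how to hide it without creating stationary points.

\begin{lem}[Hiding a ball]\label{lem:hide}
Let $m\ge2$, $N\ge1$, and $0<\rho\le1/16$. There are a random point $c\in B(0,1/2)\subset\R^m$ and a random $C^\infty$ function $V:\R^m\to[0,1]$ with the following properties.
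\begin{enumerate}
\item[(i)] $V(w)=0$ if $\|w-c\|\le\rho$, and $V(w)=1$ if $\|w\|\ge2$. At all other points, $\nabla V(w)\ne0$.
\item[(ii)] $V$ is a nondecreasing function of $\|w-c\|$ on $B(c,6\rho)$, and a nondecreasing function of $\|w\|$ for $\|w\|\ge1$.
\item[(iii)] Suppose that $N$ points are chosen in turn, each as a measurable function of the values and derivatives of $V$ at the earlier ones. The probability that one of them lies in $B(c,7\rho)$ is at most $2N(14\rho)^m$.
\end{enumerate}
The randomness is a parameter in a compact set. The point $c$ is continuous in this parameter, and $V$ and its derivatives are jointly continuous in the parameter and $w$.
\end{lem}

\begin{proof}
Let $q_0:=0$, let $q_1,\dots,q_N$ be independent and uniform in $B(0,1/2)$, and put $c:=q_N$. A number $\eta\in(0,\rho)$ will be chosen below. Let $Z_i$ be the closed $2\eta$-neighborhood of the segment $[q_{i-1},q_i]$.

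Take a smooth cutoff $\beta$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\Phi_i$ be the flow, from $\tau=0$ to $\tau=1$, of the vector field
\[
w\longmapsto\beta\bigl(\|w-q_i-\tau(q_{i-1}-q_i)\|/\eta\bigr)\,(q_{i-1}-q_i).
\]
This diffeomorphism translates $B(q_i,\eta)$ onto $B(q_{i-1},\eta)$ and is the identity outside $Z_i$. Let $S$ be a radial diffeomorphism about $c$, with a fixed profile, which is the identity outside $B(c,7\rho)$ and is the homothety of ratio $\eta/(6\rho)$ on $B(c,6\rho)$. Then
\[
\Phi:=\Phi_1\circ\dots\circ\Phi_N\circ S
\]
is a diffeomorphism with $\Phi(w)=w$ for $\|w\|\ge1$ and $\Phi(w)=\frac\eta{6\rho}(w-c)$ on $B(c,6\rho)$.

Choose a smooth function $\varphi$ that equals $0$ on $[0,\eta/6]$, equals $1$ on $[2,\infty)$, and has positive derivative in between. Put $V:=\varphi(\|\Phi\|)$. Assertions (i) and (ii) follow. The continuity statement follows from the smooth dependence of flows on parameters.

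For (iii), consider a simulated run in which the $i$th point $w_i$ is answered with the function $\varphi(\|\Phi_1\circ\dots\circ\Phi_i\|)$. In this run, $w_i$ depends only on $q_1,\dots,q_{i-1}$. If
\begin{equation}\label{eq:miss}
w_i\notin B(c,7\rho)\cup Z_{i+1}\cup\dots\cup Z_N\qquad(i=1,\dots,N),
\end{equation}
then each answering function agrees with $V$ near the corresponding point. The simulated and true runs then coincide, and both avoid $B(c,7\rho)$.

It remains to bound the probability that \eqref{eq:miss} fails. Since $c$ is independent of $w_i$, the probability of $w_i\in B(c,7\rho)$ is at most $(14\rho)^m$. For $l>i$, the points $w_i,q_{l-1},q_l$ are independent. If $w_i\in Z_l$, then either $\|q_{l-1}-w_i\|\le\sqrt\eta$, or $q_l$ lies in the cone with vertex $q_{l-1}$, axis $w_i-q_{l-1}$, and half-angle $\arcsin(2\sqrt\eta)$. As $m\ge2$, these events have probability at most $C(m)\sqrt\eta$ together. Thus \eqref{eq:miss} fails with probability at most $N(14\rho)^m+C(m)N^2\sqrt\eta$. A sufficiently small $\eta$ gives (iii).
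\end{proof}

\begin{thm}[Lower bound for convergent methods]\label{thm:lower}
Let $n\ge3$ and $p\ge1$. Let $\alpha_N>0$ satisfy
\begin{equation}\label{eq:alpha}
\liminf_{N\to\infty}\alpha_NN^{p/(n-1)}=0 .
\end{equation}
For every method there is a coercive function $f\in C^p(\R^n)$, with bounded derivatives of orders $1,\dots,p$, such that almost surely
\[
x(N)\ \text{does not converge}\qquad\text{or}\qquad
\limsup_{N\to\infty}\frac{\Gamma(x(N))}{\alpha_N}=\infty .
\]
\end{thm}

\begin{proof}
We construct a random function, independent of the method's seed. Write $x=(t,w)\in\R\times\R^m$.

\medskip\noindent
\textbf{Step 1: the form of the function.}
Let $b$ be a smooth even convex function with $b=0$ on $[-1,1]$, $b'>0$ on $(1,\infty)$, and $b'=1$ on $[2,\infty)$. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $[0,4]$ and $\psi=1$ on $[5,\infty)$. Start from
\[
f_0(t,w):=b(t)+b(\|w\|),\qquad c_0:=0,\quad r_0:=1,\quad\delta_0:=\tfrac12,\quad N_0:=0 .
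\]
Stage $k\ge1$ uses deterministic positive numbers $N_k,\delta_k,r_k,\lambda_k$, chosen in Step~3, with $r_k\le r_{k-1}/16$. Draw an independent pair $(c,V)$ from Lemma~\ref{lem:hide}, for $N_k+1$ points and $\rho=r_k/r_{k-1}$. Define
\[
c_k:=c_{k-1}+r_{k-1}c,\qquad
V_k(w):=V\Bigl(\frac{w-c_{k-1}}{r_{k-1}}\Bigr),\qquad
\psi_k(w):=\psi\Bigl(\frac{\|w-c_k\|}{r_k}\Bigr),
\]
and
\begin{equation}\label{eq:fk}
f_k(t,w):=f_{k-1}(t,w)+\lambda_kV_k(w)+60\delta_k\bigl(2+(-1)^k\tanh t\bigr)\psi_k(w).
\end{equation}
The balls are nested as follows:
\begin{equation}\label{eq:nest}
B(c_k,7r_k)\subset B(c_{k-1},r_{k-1}).
\end{equation}
The two terms added at stage $k$ vanish for $w\in B(c_k,r_k)$. They do not depend on $w$ outside $B(c_{k-1},2r_{k-1})$.

\medskip\noindent
\textbf{Step 2: nonvanishing of the gradient in $w$.}
We claim that $\nabla_wf_k\ne0$ whenever $\|w-c_k\|>r_k$. This region is covered by three kinds of sets.
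\begin{itemize}
\item On $\{\|w\|>1\}$, all terms are nondecreasing functions of $\|w\|$, and $b'(\|w\|)>0$.
\item On $\{r_j<\|w-c_j\|<6r_j\}$, $1\le j\le k$, only $V_j$, $\psi_j$, and, if $j<k$, $V_{j+1}$ vary with $w$. They are nondecreasing functions of $\|w-c_j\|$ with positive coefficients, and $\nabla V_j\ne0$.
\item On $\{\|w-c_{j-1}\|\le r_{j-1},\ \|w-c_j\|\ge6r_j\}$, $1\le j\le k$, we have $\nabla_wf_k=\lambda_j\nabla V_j\ne0$.
\end{itemize}
The same argument applies if $\tanh t$ is replaced by any number in $[-1,1]$. Also, $\|\nabla_wf_k\|=1$ for $\|w\|\ge2$, and the random parameters of the first $k$ stages range over a compact set. Hence there are deterministic constants $\kappa_k,H_k>0$ such that, for every realization,
\begin{equation}\label{eq:kappa}
\|\nabla_wf_k(t,w)\|\ge\kappa_k\ \text{ if }\|w-c_k\|\ge2r_k,
\qquad\|\nabla^2f_k\|\le H_k\ \text{ on }\R^n .
\end{equation}

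\medskip\noindent
\textbf{Step 3: the parameters.}
Suppose that the parameters of the stages before $k$ are fixed. By \eqref{eq:alpha}, we can choose $N_k>N_{k-1}$ so that
\[
\delta_k:=k\alpha_{N_k},\qquad r_k:=(2^k\delta_k)^{1/p}
\]
satisfy
\begin{equation}\label{eq:par}
\begin{gathered}
\delta_k\le\delta_{k-1}/2,\qquad (H_{k-1}+2)\delta_k\le\kappa_{k-1},\\
r_k\le r_{k-1}/16,\qquad 2(N_k+1)(14r_k/r_{k-1})^m\le2^{-k}.
\end{gathered}
\end{equation}
Note that $\delta_k\le r_k$ and $\delta_k\le1/4$. Next choose $\lambda_k>0$ so small that, for every realization, $\lambda_kV_k$ and its derivatives up to order $p$ are bounded by $2^{-k}$.

The last term of \eqref{eq:fk} and its derivatives up to order $p$ are bounded by $C(n,p)\delta_kr_k^{-p}=C(n,p)2^{-k}$. Therefore $f:=\lim f_k$ is of class $C^p$ and has bounded derivatives of orders $1,\dots,p$. It is coercive because $f\ge f_0$.

\medskip\noindent
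\textbf{Step 4: location of nearly stationary points.}
We show that, for the function $f$,
\begin{equation}\label{eq:loc}
\|w-c_k\|>7r_k\ \text{ and }\ (-1)^kt\ge-\tfrac12
\quad\Longrightarrow\quad\Gamma(t,w)\ge\delta_k .
\end{equation}
Let $D:=B((t,w),\delta_k)$.

If $\|w-c_{k-1}\|\ge3r_{k-1}$, then $\nabla_wf=\nabla_wf_{k-1}$ on $D$. By \eqref{eq:kappa} and \eqref{eq:par}, every convex combination of gradients on $D$ has norm at least $\kappa_{k-1}-H_{k-1}\delta_k\ge2\delta_k$.

If $\|w-c_{k-1}\|<3r_{k-1}$, then \eqref{eq:nest} shows that, on $D$, we have $\psi_j=0$ for $j<k$ and $\psi_j=1$ for $j\ge k$. At any $(s,w')\in D$ it follows that
\[
(-1)^k\frac{\partial f}{\partial t}(s,w')
=(-1)^kb'(s)+\frac{60}{\cosh^2s}\sum_{j\ge k}(-1)^{j-k}\delta_j
\ \ge\ (-1)^kb'(s)+\frac{30\delta_k}{\cosh^2s}.
\]
Here $(-1)^ks\ge-1$, so the first summand is nonnegative. If $|s|\le2$, the second summand is at least $2\delta_k$, because $\cosh^22<15$. If $|s|>2$, the first summand equals $1\ge2\delta_k$.

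In both cases $\dist(0,\partial_{\delta_k}f(t,w))\ge2\delta_k$. Now \eqref{eq:gamma} gives \eqref{eq:loc}.

\medskip\noindent
\textbf{Step 5: the method misses the trenches.}
Condition on the seed and on the random data of the stages before $k$. On the open set $\{\|w-c_k\|>7r_k\}$, the function $f$ coincides with
\[
\tilde f_k(t,w):=f_{k-1}(t,w)+\lambda_kV_k(w)+\sum_{j>k}\lambda_j
+60\sum_{j\ge k}\delta_j\bigl(2+(-1)^j\tanh t\bigr).
\]
All $\lambda_j$ and $\delta_j$ are deterministic, so $V_k$ is the only remaining random term.

Run the method on $\tilde f_k$. After rescaling, the $w$-components of its first $N_k$ queries and of its output $x(N_k)$ are $N_k+1$ points chosen as in Lemma~\ref{lem:hide}(iii). By \eqref{eq:par}, they all avoid $B(c_k,7r_k)$ with probability at least $1-2^{-k}$. In that event the runs on $f$ and $\tilde f_k$ agree up to this output.

Write $x(N_k)=(t_k,w_k)$ for the run on $f$. By the Borel--Cantelli lemma and \eqref{eq:loc}, almost surely every large $k$ satisfies
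\[
(-1)^kt_k<-\tfrac12\qquad\text{or}\qquad\Gamma(x(N_k))\ge k\alpha_{N_k}.
\]
If $x(N)$ converges, the first alternative fails for infinitely many $k$. The conclusion of the theorem thus holds almost surely with respect to $f$ and the seed jointly. By Fubini's theorem, it holds almost surely in the seed for some fixed $f$.
\end{proof}

\begin{cor}[Fast methods diverge]\label{cor}
Let $n\ge3$ and $\theta>p/(n-1)$. Suppose that a method achieves $\Gamma(x(N))=O(N^{-\theta})$ almost surely on every coercive $C^p$ function with bounded derivatives of orders $1,\dots,p$. The implied constant may depend on the function and the seed. Then, on one of these functions, its outputs almost surely fail to converge.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\alpha_N=N^{-\theta}$.
\end{proof}

\begin{rem}[Consequences for known rates]
Let $n\ge6$. By Corollary~\ref{cor}, an almost sure rate $\widetilde O(N^{-1/4})$ on Lipschitz functions is incompatible with guaranteed convergence of the outputs. The same is true of the classical rate $O(N^{-1/2})$ for the gradient norm on $C^2$ functions with bounded Hessian. The hard functions are continuously differentiable, so assuming semismoothness does not remove the obstruction.
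\end{rem}

\section{Conclusions}\label{sec:end}

We have shown that the subsequential guarantee of \cite{KBA} can be replaced, with a different derivative-free method, by convergence of the whole sequence to a global minimizer. Local Lipschitz continuity and the existence of a minimizer suffice. For every $n\ge3$, the best accompanying stationarity rate is exactly $o(N^{-1/(n-1)})$. For $C^p$ functions with $n\ge2p+1$, it is exactly $o(N^{-p/(n-1)})$.

The algorithm is a theoretical one and is not intended for large problems. Theorem~\ref{thm:lower} shows that the deterioration of its rate with the dimension is unavoidable. A method that combines convergent iterates with a dimension-independent exponent must therefore rely on further structure, such as a KL inequality. Our results leave open the exact rate for $n\le2p$ and the exact rate for deterministic methods.

\end{document}
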